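\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\eword}{\varepsilon}
\newcommand{\row}{\mathsf{row}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\LStar}{\ensuremath{\mathtt{L}^{\!\star}}}

\title{Lower Bounds for Closing Observation Tables\\ over Principal Ideal Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the number of rows that the weighted \LStar\ algorithm of van Heerdt,
Kupke, Rot and Silva adds to its table. Over the integers, a target of bit size
$s$ and a teacher returning shortest counterexamples can force
$2^{s^{\Omega(1)}}$ rows. Over any principal ideal domain that is not a field, a
target with $n$ states and unrestricted weights can force
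$2^{2^{\Omega(n^{1/3})}}$ rows. Both bounds hold for every order of resolving
closedness defects. We also prove an upper bound exponential in a power of $s$
over the integers, and one doubly exponential in a power of $n$ for a fixed
alphabet and a fixed principal ideal domain with finitely many primes.
\end{abstract}

\section{Introduction}

Angluin's \LStar\ algorithm~\cite{angluin} learns a regular language by filling
a table with the answers to membership queries. It is efficient because every
row it adds accounts for a state of the minimal automaton. The same is true of
its extensions to weighted finite automata (WFAs) over a
field~\cite{bergadano,beimel}, where every added row accounts for a dimension.

Van Heerdt, Kupke, Rot and Silva~\cite{hkrs} formulated the algorithm over an
arbitrary semiring and proved that it terminates over principal ideal domains
(PIDs) such as the integers. Here a new row can enlarge the module spanned by the
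table without raising its rank. Their proof therefore relies on the ascending
chain condition, and they left open how the number of such steps can be bounded.

Later work obtained polynomial time with different algorithms, which reduce to
learning over the field of fractions. Buna-Marginean, Cheval, Shirmohammadi and
Worrell~\cite{bcsw} did so for $\Z$ and $\Q[x]$, and Aristote, van Gool,
Petri\c{s}an and Shirmohammadi~\cite{agps} for number rings. The analysis
in~\cite{bcsw} depends on searching for generators of a module in a particular
order, and its authors leave open whether a polynomial bound holds for arbitrary
orders~\cite[Section~4.1]{bcsw}. We know of no earlier superpolynomial lower
bound for this search, or for the algorithm of~\cite{hkrs} over a PID.

This paper shows that the termination theorem of~\cite{hkrs} cannot be
strengthened to a polynomial bound, however the choices left open by the
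algorithm are made. Our contributions are the following.
\begin{enumerate}
\item We construct WFAs over $\Z$, on three letters and of bit size polynomial
  in $m$, on which the algorithm adds at least $m(2^m-1)$ rows whenever the
  teacher returns shortest counterexamples. This also gives a negative answer to
  the question of~\cite{bcsw} (Section~\ref{sec:exp}).
\item Over every PID that is not a field we construct WFAs, on two letters and
  with $O(m^3)$ states but very large weights, on which every run adds at least
  $2^{2^{m-1}}$ rows before its first equivalence query
  (Section~\ref{sec:dexp}).
\item We prove upper bounds for targets with $n$ states. Over $\Z$, with weights
  of absolute value at most $H$, there are at most $(3+\log(nH))^n$ rows. For a
  fixed alphabet there is also a bound that is independent of the weights. It is
  a tower of height $n^2+O(1)$ over any PID, and $2^{2^{O(n^2\log n)}}$ over a
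  fixed PID with finitely many primes (Section~\ref{sec:upper}).
\end{enumerate}
Section~\ref{sec:overview} first explains the constructions on small examples.

\section{Overview of the Approach}\label{sec:overview}

In this section we work over $\Z$. The algorithm keeps a set $S$ of row labels
and a set $E$ of column labels, and the entry at $(s,e)$ is the weight
$\lang(se)$ given by the target language. If the row of a one-letter extension
of a word in $S$ is not an integer combination of the rows of $S$, that
extension is a \emph{defect}. Defects are inserted into $S$ until none is left.

\subsection{Example: A Countdown}

Suppose that $E=\{\eword\}$ and that $\lang(a^t)=2^{N-t}$ for $t\le N$. For
$N=4$ the table grows as follows.
\[
\begin{array}{r|c} & \eword\\ \hline \eword & 16\\ \hline a & 8\end{array}
\qquad\qquad
\begin{array}{r|c} & \eword\\ \hline \eword & 16\\ a & 8\\ \hline aa & 4\end{array}
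\qquad\qquad
\begin{array}{r|c} & \eword\\ \hline \eword & 16\\ a & 8\\ aa & 4\\ \hline aaa & 2\end{array}
\]
The word below the line is a defect each time, although the rank stays $1$. This
is not yet a lower bound. If $\lang$ has a WFA with $n$ states, then by the
Cayley--Hamilton theorem $\lang(a^n)$ is an integer combination of the earlier
values, so $n>N$. The obstacle is that an automaton over $\Z$ can multiply by $2$
but cannot divide by it.

\subsection{Counting Down without Division}

We replace the word $aaa\cdots$ by a word made of \emph{rounds}, where round $k$
records which of a few fixed periods divide $k$. If the periods are
$1,2,4,\ldots$, a small automaton can cut the first $k$ rounds into blocks whose
lengths are decreasing powers of two, using each length once or twice. We charge
a factor $2$ for every round in a block whose length is used only once. These
blocks are underlined below.
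\[
\begin{array}{r|l|c}
k & \text{blocks} & \text{weight}\\ \hline
7 & \underline4+\underline2+\underline1 & 2^7\\
8 & \underline4+\underline2+1+1 & 2^6\\
9 & \underline4+2+2+\underline1 & 2^5\\
10 & \underline4+2+2+1+1 & 2^4
\end{array}
\qquad\quad
\begin{array}{r|l|c}
k & \text{blocks} & \text{weight}\\ \hline
11 & 4+4+\underline2+\underline1 & 2^3\\
12 & 4+4+\underline2+1+1 & 2^2\\
13 & 4+4+2+2+\underline1 & 2^1\\
14 & 4+4+2+2+1+1 & 2^0
\end{array}
\]
The weight halves in every round, and the automaton only multiplies. With $j$
block lengths we obtain a countdown through $2^j$ values. We run these countdowns
one after another, each in its own column. We also arrange that a wrong next
letter is never a defect, so that the algorithm cannot find a shortcut.

With large weights the length of a countdown can be squared instead of doubled.
Take the periods $6$ and $7$. The numbers of rounds strictly between round
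$6,12,\ldots,36$ and the preceding multiple of $7$ are $5,4,\ldots,0$, as on a
vernier scale. Charging $2^6$ for each of these rounds gives a new leading digit
for a countdown of length $6$. Repeating this step gives a countdown of doubly
exponential length.

Section~\ref{sec:prelims} fixes notation. Sections~\ref{sec:exp}
and~\ref{sec:dexp} carry out the two constructions, leading to
Theorems~\ref{thm:exp} and~\ref{thm:dexp}. Section~\ref{sec:upper} contains the
upper bounds, and Section~\ref{sec:discussion} discusses related work and the
remaining gaps.

\section{Preliminaries}\label{sec:prelims}

Throughout, $R$ is a PID that is not a field, $p\in R$ is a prime element, and
$A$ is a finite alphabet. Primes are counted up to units, and logarithms are to
base $2$.

\begin{definition}[WFA]
A \emph{language} is a function $\lang\colon A^*\to R$. A \emph{WFA} with
$n\ge1$ states consists of a row vector $\alpha\in R^n$, matrices
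$M_\sigma\in R^{n\times n}$ for $\sigma\in A$, and a column vector
$\beta\in R^n$. It accepts the language $w\mapsto\alpha M_w\beta$, where
$M_{\sigma_1\cdots\sigma_k}=M_{\sigma_1}\cdots M_{\sigma_k}$.
\end{definition}

\begin{definition}[Table and defect]
A \emph{table} for $\lang$ is a pair of finite sets $S,E\subseteq A^*$. For a
word $w$ we define $\row(w)\in R^E$ by $\row(w)(e)=\lang(we)$. A \emph{defect}
is a word $w\in SA$ such that $\row(w)$ is not in the $R$-span of
$\{\row(s)\mid s\in S\}$. The table is \emph{closed} if it has no defect.
\end{definition}

\begin{algorithm}[ht]
\caption{Weighted \LStar, as introduced in~\cite{hkrs}}\label{alg}
\begin{enumerate}
\item Set $S=E=\{\eword\}$.
\item While the table has a defect, choose one and insert it into $S$.
\item Form a hypothesis with state set $S$, initial state $\eword$, and output
  $\lang(s)$ at $s$. The $\sigma$-transitions from $s$ carry the coefficients of
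  some representation of $\row(s\sigma)$ as a combination of the rows of $S$.
\item Ask an equivalence query. If the teacher gives a counterexample, add all
  its suffixes to $E$ and go to step~2. Otherwise return the hypothesis.
\end{enumerate}
\end{algorithm}

A \emph{run} of Algorithm~\ref{alg} is given by any choice of defects,
representations and counterexamples. Our bounds count steps, so they do not need
these choices to be computable. Every run on a language accepted by a WFA
terminates~\cite[Section~6]{hkrs}. Its \emph{number of rows} is the final value
of $|S|$. This is the number of states of the returned automaton, and it is a
lower bound on the number of membership queries.

We call a sequence in a module \emph{irredundant} if no term lies in the span of
the earlier terms. In particular, its first term is non-zero.

\begin{lemma}\label{lem:run}
Let $s_0=\eword,s_1,s_2,\ldots$ be the elements of $S$ in order of insertion.
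Every $s_k$ comes after all its proper prefixes, and $|s_k|\le k$. For any WFA
accepting the target and any $k\ge1$, the vector $\alpha M_{s_k}$ is not in the
span of $\alpha M_{s_0},\ldots,\alpha M_{s_{k-1}}$. Hence
$M_{s_0},M_{s_1},\ldots$ is irredundant.
\end{lemma}
\begin{proof}
Each inserted word extends an earlier one by a letter. Since
$\row(s)(e)=\alpha M_sM_e\beta$, a linear relation between the vectors
$\alpha M_s$ also holds between the rows, whatever $E$ is. \qed
\end{proof}

Over a field, the same argument bounds the number of rows by $n$.

\subsubsection{Expressions.}
We describe targets by weighted rational expressions. A word denotes its
characteristic function. Sums and scalar multiples are pointwise,
$(fg)(w)=\sum_{w=uv}f(u)g(v)$, and $f^*=\sum_{k\ge0}f^k$ when $f(\eword)=0$.

The weighted Glushkov construction~\cite{caron} turns an expression with $k$
occurrences of letters into a WFA with $k+1$ states. Over $\Z$, the bit size of
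this WFA is polynomial in the length of the expression, with scalars written in
binary. Indeed, the constant term and the initial and final weights of a
subexpression are given by formulas that use each scalar at most once. Every
other weight is a sum, over product and star nodes, of a final weight times an
initial weight.

Both lower bounds make the algorithm follow a word of the following kind.

\begin{definition}[Schedule]
Given positive integers $T_0,\ldots,T_{\ell-1}$, called \emph{periods},
\emph{round} $k\ge1$ is the word $r_k\in\{a,b\}^\ell$ that has $b$ at position
$h\in\{0,\ldots,\ell-1\}$ if and only if $T_h\mid k$. The \emph{schedule} is the
infinite word $\omega=r_1r_2\cdots$. We write $\omega_t$ for its prefix of
length $t$ and, for $t\ge1$, we write $\bar\omega_t$ for the word obtained from
$\omega_t$ by exchanging $a$ and $b$ in the last position.
\end{definition}

A \emph{pattern} is a product of $\ell$ factors, each equal to $a$, $b$ or
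$a+b$. An expression built from patterns and $\eword$ vanishes on words whose
length is not a multiple of $\ell$. Given languages $C,D_0,\ldots,D_{\ell-1}$
with this property, we define
\[
\sel(C;D_0,\ldots,D_{\ell-1})=\sum_{h=0}^{\ell-1}p^{\ell-1-h}
 \bigl(D_h\,(a+b)^h\,b+(C-D_h)\,(a+b)^h\,a\bigr).
\]
Call this language $G$, and let $t=\ell k+h+1$ with $0\le h<\ell$. Only summand
$h$ contributes on words of length $t$, so
\begin{equation}\label{eq:sel}
G(\omega_{t-1}b)=p^{\ell-1-h}D_h(\omega_{\ell k}),\qquad
G(\omega_{t-1}a)=p^{\ell-1-h}(C-D_h)(\omega_{\ell k}).
\end{equation}
Note that $\omega_t=\omega_{t-1}b$ if and only if $T_h\mid k+1$. In both
constructions $C$ will count down and $D_h$ will test this divisibility.

\section{An Exponential Lower Bound over the Integers}\label{sec:exp}

In this section $R=\Z$ and $p=2$. Fix $m\ge1$, and take the schedule with
$\ell=m$ and $T_i=2^i$ for $0\le i<m$. We first build the countdowns, and then
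show how to give each of them a column.

Let $O_i$ and $Y_i$ be the patterns that require $a$ and $b$, respectively, at
position $i$ and leave the other positions free. For a scalar $c$, put
$B_i(c)=(cO_i)^*(cY_i)$. If $2^i\mid k_0$, the value of $B_i(c)$ on
$r_{k_0+1}\cdots r_{k_0+k}$ is $c^{2^i}$ when $k=2^i$, and $0$ otherwise. Thus
\[
U_i=B_i(p^m)\qquad\text{and}\qquad V_i=B_i(1)B_i(1)
\]
read one charged block and two uncharged blocks, respectively. For
$0\le h\le j<m$, define
\[
F_{j,h}=(U_{j-1}+V_{j-1})\cdots(U_h+V_h)\,U_{h-1}\cdots U_0 ,
\]
where an empty product is $\eword$. For $j<h<m$, put $F_{j,h}=0$.

\begin{lemma}\label{lem:F}
If $2^j\le k+1<2^{j+1}$ and $2^h\mid k+1$, then
$F_{j,h}(\omega_{mk})=p^{m(2^{j+1}-2-k)}$. Otherwise $F_{j,h}(\omega_{mk})=0$.
\end{lemma}
\begin{proof}
For $h>j$ no $k$ meets the two conditions, so let $h\le j$. Expand the product.
In a given term, put $x_i=0$ if it contains $U_i$ and $x_i=1$ if it contains
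$V_i$. When a prefix of $\omega$ is read, the factor with index $i$ starts after
a number of rounds divisible by $2^i$, because all earlier blocks have lengths
divisible by $2^i$. It therefore reads exactly $(1+x_i)2^i$ rounds. So the term
is non-zero on $\omega_{mk}$ precisely when
\[
k+1=2^j+\sum_{i<j}x_i2^i .
\]
Its value is then $p^m$ raised to the power $\sum_{i<j}(1-x_i)2^i=2^{j+1}-2-k$.
The terms that occur are those with $x_0=\cdots=x_{h-1}=0$, and the claim
follows from the uniqueness of binary expansions. \qed
\end{proof}

Put $G_j=\sel(F_{j,0};F_{j,0},\ldots,F_{j,m-1})$ for $0\le j<m$, and
$t_j=m(2^j-1)$ for $0\le j\le m$.

\begin{lemma}[Countdown]\label{lem:G}
For every $t\ge1$ we have $G_j(\bar\omega_t)=0$ and
\[
G_j(\omega_t)=\begin{cases}
p^{\,t_{j+1}-t} & \text{if } t_j<t\le t_{j+1},\\
0 & \text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Write $t=mk+h+1$ with $0\le h<m$. By Lemma~\ref{lem:F}, $F_{j,h}(\omega_{mk})$
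equals $F_{j,0}(\omega_{mk})$ if $\omega_t$ ends in $b$, and $0$ if it ends in
$a$. In both cases~\eqref{eq:sel} gives $G_j(\bar\omega_t)=0$ and
$G_j(\omega_t)=p^{m-1-h}F_{j,0}(\omega_{mk})$. The condition
$2^j\le k+1<2^{j+1}$ is equivalent to $t_j<t\le t_{j+1}$, and
$m-1-h+m(2^{j+1}-2-k)=t_{j+1}-t$. \qed
\end{proof}

It remains to supply the columns. A counterexample contributes its suffixes as
columns, but its prefixes may then become rows that already span them. To prevent
this we use two counterexamples with a long common prefix. Let $A=\{a,b,\#\}$,
$z=\#^{m+1}$ and $e_j=\#^{j+1}aa$, and define
\[
\lang_m=z+\#^maa+\sum_{j=0}^{m-1}z\,G_j\,e_j .
\]
Every word of non-zero weight is $z$, or $\#^maa$, or of the form $zue_j$ with
$u\in\{a,b\}^+$. A word of the last form determines $u$ and $j$, has weight
$G_j(u)$, and has length at least $m+5$.

\begin{theorem}[Exponential lower bound]\label{thm:exp}
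The language $\lang_m$ is accepted by a WFA over $\Z$ with $O(m^4)$ states and
bit size polynomial in $m$. In every run of Algorithm~\ref{alg} on $\lang_m$ in
which the teacher returns shortest counterexamples, the first two counterexamples
have lengths $m+1$ and $m+2$, and at least $m(2^m-1)$ rows are added between the
second and third equivalence queries.
\end{theorem}
\begin{proof}
Each $F_{j,h}$ has $O(m^2)$ occurrences of letters, so $\lang_m$ has $O(m^4)$.
All scalars have absolute value at most $2^m$. This proves the claim on the size.

\emph{The first two queries.} The initial table is zero and hence closed. The
first hypothesis has output $0$, so the unique shortest counterexample is $z$.
Now $E=\{\#^i\mid 0\le i\le m+1\}$. For $i\le m+1$, the row of $\#^i$ is the unit
vector at column $\#^{m+1-i}$, while the rows of $\#^ia$, $\#^ib$ and $\#^{m+2}$
are zero. Step~2 therefore ends with $S=E$. These rows are linearly independent,
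so the second hypothesis is uniquely determined, and it accepts the
characteristic function of $z$. The unique shortest counterexample is $\#^maa$.
It adds the columns $a$, $aa$ and $e_0,\ldots,e_{m-1}$.

\emph{The third closed table.} Let $(S,E)$ be the table when step~2 next ends.
For $t\ge1$, the row of $z\bar\omega_t$ can be non-zero only in a column $e_j$,
where its entry is $G_j(\bar\omega_t)=0$. So no word $z\bar\omega_t$ has been
inserted. As $S$ is prefix-closed, $zu\in S$ with $u\in\{a,b\}^+$ implies that
$u$ is a prefix of $\omega$.

We claim that $z\omega_t\in S$ for all $1\le t\le t_m$, which proves the theorem.
Otherwise take the least $t$ for which this fails, and the $j$ with
$t_j<t\le t_{j+1}$. Then $z\omega_t\in SA$, so closedness gives integers $c_s$
with
\[
\row(z\omega_t)=\sum_{s\in S}c_s\,\row(s).
\]
First consider the column $\#^{j+2}$. The only word of non-zero weight that ends
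in $\#$ is $z$. So this column has a single non-zero entry, in the row of
$y=\#^{m-j-1}$, and therefore $c_y=0$.

Next consider the column $e_j$, and let $s\in S\setminus\{y\}$ have a non-zero
entry there. Then $s=zu\#^{i-j}$ for some $u\in\{a,b\}^+$ and $j\le i<m$, and the
entry is $G_i(u)$. Since $zu\in S$ and $z\omega_t\notin S$, we have
$u=\omega_{t'}$ with $t'<t$. Lemma~\ref{lem:G} gives $t_i<t'<t_{j+1}$, so $i=j$
and the entry is $p^{t_{j+1}-t'}$. Thus the right-hand side is divisible by
$p^{t_{j+1}-t+1}$ in column $e_j$. The left-hand side equals $p^{t_{j+1}-t}$
there, a contradiction. \qed
\end{proof}

In particular, no implementation of Algorithm~\ref{alg} over $\Z$ keeps its
number of queries polynomial in the size of the target and the length of the
longest counterexample received so far.

The theorem also settles the question of~\cite[Section~4.1]{bcsw}. The
\emph{forward module} of a WFA is the span of all vectors $\alpha M_w$. To find
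generators for it, one starts from $W=\{\eword\}$ and repeatedly inserts a word
$w\in WA$ such that $\alpha M_w$ lies outside the span of
$\{\alpha M_u\mid u\in W\}$. Over $\Z$, this takes polynomially many steps if the
words that raise the rank are inserted first~\cite{bcsw}.

\begin{corollary}[Search order]\label{cor:search}
For a WFA over $\Z$ of bit size polynomial in $m$, some order of insertion makes
this search take at least $m(2^m-1)$ steps.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:run}, the search may insert the same words, in the same order,
as a run from Theorem~\ref{thm:exp}. \qed
\end{proof}

\section{A Doubly Exponential Lower Bound over PIDs}\label{sec:dexp}

We return to an arbitrary PID $R$ with a prime $p$, and now measure the target
only by its number of states. A single column will suffice.

Let $P_0=1$ and $P_{i+1}=P_i(P_i+1)$, so that the numbers
$P_i+1=2,3,7,43,\ldots$ form Sylvester's sequence. Fix $m\ge1$ and note that
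$P_m\ge2^{2^{m-1}}$. Take the schedule with $\ell=2m$ and
\[
T_{2i}=P_i,\qquad T_{2i+1}=P_i+1\qquad(0\le i<m).
\]
In this section $O_i$, $X_i$ and $Y_i$ denote the patterns that require $aa$,
$ab$ and $ba$, respectively, at positions $2i,2i+1$ and leave the other positions
free. None of them matches a round whose number is divisible by $P_{i+1}$, and
exactly one of them matches any other round. For a scalar $c$, define
\begin{align*}
Z_i(c)&=c^{P_i^2}\eword+
  \bigl(\eword+(O_i+X_i+Y_i)^*X_i\bigr)\,\bigl(c^{P_i}O_i\bigr)^*\,Y_i,\\
Z(c)&=Z_{m-1}(c)\cdots Z_1(c)Z_0(c).
\end{align*}

\begin{lemma}[Vernier countdown]\label{lem:Z}
For $0\le k<P_m$ we have $Z(c)(\omega_{\ell k})=c^{P_m-1-k}$.
\end{lemma}
\begin{proof}
Fix $i$, write $P=P_i$, and suppose $P_{i+1}\mid k_0$. We claim that the value of
$Z_i(c)$ on $r_{k_0+1}\cdots r_{k_0+k}$ is $c^{P^2-k}$ if $k=jP$ with
$0\le j\le P$, and $0$ otherwise. The letters at positions $2i,2i+1$ repeat every
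$P_{i+1}$ rounds, so we may assume $k_0=0$.

The case $k=0$ is the first summand. For $k>0$, the last round must match $Y_i$
and round $P(P+1)$ must not occur. This forces $k=jP$ with $1\le j\le P$, and for
these $k$ the last round does match $Y_i$. The factor $(c^PO_i)^*$ follows either
the start of the word or an $X_i$-round. It must therefore read the whole maximal
sequence of $O_i$-rounds that immediately precedes round $jP$.

If $j=1$, this sequence consists of rounds $1,\ldots,P-1$. If $j\ge2$, it begins
just after round $(j-1)(P+1)$, which lies strictly between $(j-1)P$ and $jP$ and
matches $X_i$. In both cases it has $P-j$ rounds, and there is exactly one way to
read the word. The value is $c^{P(P-j)}=c^{P^2-k}$, as claimed.

When $Z(c)$ reads a prefix of $\omega$, it follows by descending induction on $i$
that $Z_i(c)$ starts after a number of rounds divisible by $P_{i+1}$. The ways of
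reading $\omega_{\ell k}$ thus correspond to the representations
$k=\sum_{i<m}j_iP_i$ with $0\le j_i\le P_i$. This is a mixed radix system, so
each $k<P_m$ has exactly one representation. The exponent of $c$ is
$\sum_{i<m}P_i^2-k=P_m-1-k$, because $P_i^2=P_{i+1}-P_i$. \qed
\end{proof}

The countdown can itself be used to test whether the next letter is $b$. For
$0\le h<\ell$, let $Z^{(h)}(c)$ be the expression obtained from $Z(c)$ by
replacing the letter $b$ at position $h$ of every pattern, where it occurs, by
$p^{T_h}b$. This multiplies the value on $\omega_{\ell k}$ by
$p^{T_h\lfloor k/T_h\rfloor}$. Put
\[
C=p^{P_m-1}Z(p^\ell),\qquad D_h=p^{T_h-1}Z^{(h)}(p^{\ell+1}),\qquad
N=(\ell+1)P_m-1,
\]
and define a language over $A=\{a,b\}$ by
\[
\mathcal{K}_m=p^N\eword+\sel(C;D_0,\ldots,D_{\ell-1}).
\]

\begin{lemma}\label{lem:K}
For $1\le t\le\ell P_m$ we have
\[
\mathcal{K}_m(\omega_t)\equiv p^{N-t}\quad\text{and}\quad
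\mathcal{K}_m(\bar\omega_t)\equiv0\pmod{p^{N-t+1}}.
\]
\end{lemma}
\begin{proof}
Write $t=\ell k+h+1$ with $0\le h<\ell$, so that $k<P_m$. Let
$\delta=T_h-1-(k\bmod T_h)\ge0$. Lemma~\ref{lem:Z} gives
\[
C(\omega_{\ell k})=p^{(\ell+1)(P_m-1)-\ell k},\qquad
D_h(\omega_{\ell k})=p^\delta\,C(\omega_{\ell k}).
\]
By~\eqref{eq:sel},
\[
\mathcal{K}_m(\omega_{t-1}b)=p^{N-t}p^\delta,\qquad
\mathcal{K}_m(\omega_{t-1}a)=p^{N-t}(1-p^\delta).
\]
If $\omega_t$ ends in $b$, then $T_h\mid k+1$ and $\delta=0$. If it ends in $a$,
then $\delta\ge1$. The congruences follow in both cases. \qed
\end{proof}

\begin{theorem}[Doubly exponential lower bound]\label{thm:dexp}
Over every PID that is not a field, $\mathcal{K}_m$ is accepted by a WFA with
$O(m^3)$ states. Every run of Algorithm~\ref{alg} on $\mathcal{K}_m$ adds at
least $2mP_m\ge2^{2^{m-1}}$ rows before its first equivalence query.
\end{theorem}
\begin{proof}
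The expression $Z(c)$ has $O(m^2)$ occurrences of letters, so $\mathcal{K}_m$ has
$O(m^3)$.

Suppose that $E=\{\eword\}$ and $S=\{\omega_0,\ldots,\omega_{t-1}\}$ with
$1\le t\le\ell P_m$. This holds initially with $t=1$. We have
$\mathcal{K}_m(\eword)=p^N$, so by Lemma~\ref{lem:K} and induction on $t$ the
rows of $S$ generate the ideal $p^{N-t+1}R$. The set $SA$ consists of the words
$\omega_{t'}$ and $\bar\omega_{t'}$ with $1\le t'\le t$. By the same lemma,
$\omega_t$ is the only one whose weight is outside this ideal. It is therefore
the only defect, and the algorithm inserts it. \qed
\end{proof}

\begin{remark}
The algorithm makes no choices in this proof, and it receives no
counterexamples. The bound thus holds for every variant that begins by closing
the table $(\{\eword\},\{\eword\})$ as in step~2, regardless of how it later
treats counterexamples or builds and minimises hypotheses.
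\end{remark}

\section{Upper Bounds}\label{sec:upper}

We now bound the number of rows from above, first in terms of the weights and
then independently of them. All bounds hold for every run, whatever the lengths
of the counterexamples.

\subsection{Integer Weights of Bounded Size}

For an integer vector $y$, let $\|y\|$ be the sum of the absolute values of its
entries. The following lemma is a variant
of~\cite[Proposition~3.1]{bcsw}.

\begin{lemma}\label{lem:chain}
Let $\Lambda_1\subsetneq\cdots\subsetneq\Lambda_k$ be subgroups of $\Z^g$ of rank
$r$, and let $y_1,\ldots,y_r\in\Lambda_1$ be linearly independent. Then
$k\le1+\sum_i\log\|y_i\|$. Consequently, an irredundant sequence in $\Z^g$ whose
terms have norm at most $B\ge1$ has at most $g+g^2\log B$ terms.
\end{lemma}
\begin{proof}
All $\Lambda_j$ lie in $\Q\Lambda_1\cap\Z^g$. The index of the span of the $y_i$
in this group is the greatest common divisor of their $r\times r$ minors, so it
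is at most $\prod_i\|y_i\|$. Each strict inclusion at least halves the index.
For the second claim, apply the first to the spans of the initial segments of
each rank $r=1,\ldots,g$. \qed
\end{proof}

\begin{theorem}[Upper bound over the integers]\label{thm:upperZ}
If the target is accepted by a WFA over $\Z$ with $n$ states and weights of
absolute value at most $H\ge1$, then every run has at most $(3+\log(nH))^n$ rows.
\end{theorem}
\begin{proof}
If $\alpha=0$, there is one row. Otherwise the vectors $x_k=\alpha M_{s_k}$ are
irredundant by Lemma~\ref{lem:run}, and $\log\|x_k\|\le(k+1)\eta$ with
$\eta=\log(nH)$. Let $K_r$ be the number of indices $k$ for which
$x_0,\ldots,x_k$ have rank at most $r$. Put $\Sigma_r=\sum_{j=0}^r(K_j+1)$, so
that $\Sigma_0=1$.

If rank $r\ge1$ is reached, then $x_{K_0},\ldots,x_{K_{r-1}}$ are linearly
independent, and Lemma~\ref{lem:chain} gives
$K_r-K_{r-1}\le1+\eta\Sigma_{r-1}$. If it is not reached, then $K_r=K_{r-1}$. In
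both cases
\[
\Sigma_r\le\Sigma_{r-1}+(K_{r-1}+1)+1+\eta\Sigma_{r-1}\le(3+\eta)\Sigma_{r-1}.
\]
The number of rows is $K_n\le\Sigma_n$. \qed
\end{proof}

Together with Theorem~\ref{thm:exp}, this shows that the worst case over $\Z$ is
$2^{s^{\Theta(1)}}$ for targets of bit size at most $s$. It also shows that the
large weights in Theorem~\ref{thm:dexp} cannot be avoided over $\Z$.

\subsection{Arbitrary Weights}

Ascending chains of ideals in $R$ can be arbitrarily long. Nevertheless, for a
fixed alphabet and number of states, the algorithm can only traverse chains of
bounded length. We prove this by showing that row labels avoid a pattern that
occurs in every long word.

Fix a WFA with $n$ states that accepts the target, and let $W=R^{n\times n}$. For
a word $u$, let $\Lambda(u)\subseteq W$ be the span of the matrices $M_v$ with
$v$ a prefix of $u$. Let $\Lambda^-(u)$ be the span of those with $v$ a proper
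prefix. Call $u$ \emph{new} if $M_u\notin\Lambda^-(u)$. Since
\begin{equation}\label{eq:suffix}
M_x\,\Lambda^-(u)\subseteq\Lambda^-(xu),
\end{equation}
every suffix of a new word is new. By Lemma~\ref{lem:run}, every factor of a word
in $S$ is therefore new.

We use the Smith normal form~\cite[Chapter~3]{jacobson}. For each submodule
$\Lambda\subseteq W$ there are a basis $f_1,\ldots,f_{n^2}$ of $W$ and
\emph{invariant factors} $\gamma_1\mid\cdots\mid\gamma_{n^2}$, possibly zero,
such that $\Lambda$ is spanned by the $\gamma_if_i$. They are unique up to units,
and $\gamma_1\cdots\gamma_r$ is the greatest common divisor of the $r\times r$
minors of any matrix whose rows, read as elements of $W$, span $\Lambda$.

\begin{definition}[Type and order]
The \emph{type} of $u$ is the list of invariant factors of $\Lambda(u)$, up to
units. The empty word has \emph{order} $0$. A word has \emph{order} $j+1$ if it
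has a suffix $u$ of order $j$ and a proper prefix of the same type as $u$.
\end{definition}

\begin{lemma}\label{lem:order}
No word of order $n^2$ is new.
\end{lemma}
\begin{proof}
For a prime $\pi$ and a word $u$, let
\[
d(u)=\sup\{d\in\N\mid M_u\in\Lambda^-(u)+\pi^dW\}.
\]
A new word $u$ has $d(u)<\infty$ for some prime $\pi$, by the structure theorem
applied to the finitely generated module $W/\Lambda^-(u)$. So it suffices to fix
$\pi$ and show that no word of order $n^2$ has finite $d$. Note that
$d(u)\le d(xu)$ by~\eqref{eq:suffix}.

For a submodule $\Lambda\subseteq W$ and $d\in\N$, consider the subspace
\[
\gr_d\Lambda=\{y+\pi W\mid \pi^dy\in\Lambda+\pi^{d+1}W\}
\]
of $W/\pi W$, which has dimension $n^2$ over the field $R/\pi R$. In a Smith
basis one sees that $\dim\gr_d\Lambda$ is the number of invariant factors not
divisible by $\pi^{d+1}$. Thus it is monotone in $d$, and it is monotone in
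$\Lambda$ by definition. If $d(u)$ is finite, put
$\rho(u)=\dim\gr_{d(u)}\Lambda(u)$. We prove that such a word has
$\rho(u)\ge j+1$ if it has order $j$. Since $\rho\le n^2$, this gives the lemma.

For $j=0$ we have $d(\eword)=0$ and $\rho(\eword)=1$. Now let $w$ have a suffix
$u$ of order $j$ and a proper prefix $v$ of the same type as $u$. Suppose that
$d=d(w)$ is finite, so that $d(u)\le d$ is finite too. Write $M_w=y'+\pi^dy$ with
$y'\in\Lambda^-(w)$. The class of $y$ lies in $\gr_d\Lambda(w)$. By the
maximality of $d$, it does not lie in $\gr_d\Lambda^-(w)$. As
$\Lambda(v)\subseteq\Lambda^-(w)$, we obtain
\[
\rho(w)>\dim\gr_d\Lambda^-(w)\ge\dim\gr_{d(u)}\Lambda(v)
 =\dim\gr_{d(u)}\Lambda(u)=\rho(u)\ge j+1 ,
\]
which completes the induction. \qed
\end{proof}

The next proof is the classical argument for the unavoidability of Zimin
patterns~\cite{bem,zimin}, with equality of words replaced by equality of types.

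\begin{lemma}\label{lem:length}
Suppose that the words of length at most $L$ have at most $\tau(L)$ types. Put
$L_0=1$ and $L_{j+1}=(\tau(L_j)+1)(L_j+1)$. Then every word in $S$ is shorter
than $L_{n^2}$.
\end{lemma}
\begin{proof}
We show that every word of length $L_j$ has a factor of order $j$. This is clear
for $j=0$. Cut a word of length $L_{j+1}$ into $\tau(L_j)+1$ pieces of length
$L_j+1$, and choose a factor of order $j$ within the first $L_j$ letters of each
piece. Two of these factors have the same type. The factor that runs from the
start of the earlier one to the end of the later one has order $j+1$. Since all
factors of words in $S$ are new, Lemma~\ref{lem:order} gives the claim. \qed
\end{proof}

The number of types is at most the number of words, which is exponential in $L$.
With finitely many primes it is only polynomial in $L$.

\begin{lemma}\label{lem:types}
Suppose that $R$ has $q$ primes, with $q$ finite. Put $\nu=|A|n^2$ and
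$\kappa=(2\nu+3)qn^2$. For $L\ge1$, the words of length at most $L$ have at most
$\lambda^\kappa$ types, where $\lambda=(L+2)n^2$.
\end{lemma}
\begin{proof}
Replace the entries of the matrices $M_\sigma$ by $\nu$ distinct indeterminates,
and write $\widehat M_v$ for the resulting products. We regard integer
polynomials as vectors of coefficients. An entry of $\widehat M_v$ has degree at
most $|v|$ and norm at most $n^{|v|}$.

For $|u|\le L$, form the matrix with $n^2$ columns whose rows list the entries of
$M_v$, for the prefixes $v$ of $u$. Each of its minors is the value, at the
actual weights, of an integer polynomial of degree at most $n^2L$ and norm at
most $(n^2)!\,n^{n^2L}\le n^\lambda$. These polynomials lie in a group $\Z^g$
with $g\le\lambda^\nu$, and the logarithms of their norms are at most
$\lambda^2$.

Fix a prime $\pi$. Suppose a sequence of such minors, possibly from different
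words, has finite and strictly decreasing $\pi$-adic valuations. Then no term is
an integer combination of the earlier ones, so the corresponding polynomials are
irredundant. By Lemma~\ref{lem:chain}, the minors therefore take at most
$\lambda^\nu+\lambda^{2\nu+2}+1\le\lambda^{2\nu+3}$ valuations, including
$\infty$. The type of $u$ is determined by the least valuation of its $r\times r$
minors, for each of the $q$ primes and each $1\le r\le n^2$. \qed
\end{proof}

\begin{theorem}[Upper bounds independent of the weights]\label{thm:upper}
Let the target be accepted by a WFA with $n$ states over a PID $R$.
\begin{enumerate}
\item The number of rows in any run is at most a tower of twos of height
  $n^2+O(1)$, where the constant depends only on $|A|$.
\item If $R$ has $q$ primes, with $1\le q<\infty$, then this number is at most
  $2^{2^{O(n^2\log(2nq|A|))}}$.
\end{enumerate}
\end{theorem}
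\begin{proof}
For the first claim, apply Lemma~\ref{lem:length} with $\tau(L)=(|A|+1)^L$. Then
$L_{j+1}\le2^{O(L_j)}$ and $|S|\le(|A|+1)^{L_{n^2}}$.

For the second, take $\tau$ from Lemma~\ref{lem:types} and put
$\lambda_j=(L_j+2)n^2$. Then $\lambda_0=3n^2$ and
$\lambda_{j+1}\le(\lambda_j^\kappa+1)\lambda_j\le\lambda_j^{\kappa+2}$. So all
words in $S$ are shorter than
\[
\lambda:=\lambda_{n^2}\le(3n^2)^{(\kappa+2)^{n^2}} .
\]
The matrices $\widehat M_{s_0},\widehat M_{s_1},\ldots$ are irredundant over
$\Z$, because an integer combination would specialise to one that contradicts
Lemma~\ref{lem:run}. They lie in a group $\Z^g$ with
$g\le n^2\lambda^\nu\le\lambda^{\nu+1}$, and the logarithms of their norms are at
most $\lambda^2$. Lemma~\ref{lem:chain} gives $|S|\le\lambda^{2\nu+5}$. Since
$\kappa+2\le7q|A|n^4$, this is the stated bound. \qed
\end{proof}

Combining this with Theorem~\ref{thm:dexp} determines the growth of the worst
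case for these PIDs. An example is the ring of rational numbers with odd
denominator, whose only prime is $2$.

\begin{corollary}\label{cor:tight}
Fix an alphabet with at least two letters, and a PID that is not a field and has
finitely many primes. The largest number of rows in a run of Algorithm~\ref{alg}
on a target with $n$ states is $2^{2^{n^{\Theta(1)}}}$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Van Heerdt et al.~\cite{hkrs} asked for a way to measure and bound the progress
made when closedness defects are resolved. Theorems~\ref{thm:upperZ}
and~\ref{thm:upper} give such bounds, and Theorems~\ref{thm:exp}
and~\ref{thm:dexp} limit how far they can be improved. Any measure that strictly
increases with each resolved defect must take exponentially many values on the
first family of targets, and doubly exponentially many on the second.

The lower bounds concern Algorithm~\ref{alg} and the search in
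Corollary~\ref{cor:search}. The learning problem itself is solvable in polynomial
time over $\Z$~\cite{bcsw}, so Theorem~\ref{thm:exp} separates the two
approaches. Aristote et al.~\cite{agps} caution that a related categorical
learner might take exponential time; we have not analysed that learner. Work on
semirings that are not rings has studied which targets admit a correct
hypothesis built from a table~\cite{daviaud}, and termination over the max-plus
semiring~\cite{okudono}.

The chain of ideals generated by $2^N,2^{N-1},\ldots$ appears
in~\cite[Remark~3.2]{bcsw}, where its length is linear in the size of the data.
Our constructions make a small automaton generate a long chain of this kind, and
force the learner to follow it. Nested counters are a standard source of lower
bounds, going back to Stockmeyer~\cite{stockmeyer}, and Carayol and
G\"oller~\cite{carayol} use them to construct long words that avoid Zimin
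patterns.

Some gaps remain. Our bounds for bit size over $\Z$, and those in
Corollary~\ref{cor:tight}, agree only up to the polynomial in the top exponent.
Over $\Z$ with unrestricted weights, we place the worst case between a double
exponential and a tower, and we do not know where it lies. The proof of
Lemma~\ref{lem:types} does not cover this case, since different words may be
distinguished by different primes. Finally, Theorem~\ref{thm:exp} assumes a
teacher that returns shortest counterexamples. We do not know whether a
cooperating teacher and learner can always keep the table polynomial in the bit
size of an integer target.

\end{document}
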